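# Stationarity Squares the Cost of Interactive Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a strongly convex loss and horizon $T$, DAgger (Ross et al., 2011) finds a stationary policy with excess loss $O(1/T)$ under its own state distribution, using $\tilde O(T)$ iterations and $\tilde O(T^2)$ trajectories. We show that both counts are optimal up to logarithms among learners that return a stationary policy, deterministic or stochastic, even for ridge regression. In particular, the rate of $O(T\log(T/\delta))$ trajectories suggested by Ross et al. cannot hold for the returned policy. We then show that stationarity is the cause. For smooth losses, a new algorithm returns a deterministic non-stationary policy with the same guarantee after $O(\sqrt T)$ iterations and $O(T\log(T/\delta))$ trajectories. The first count is optimal, and the second is optimal up to a logarithm. In between, a policy with $S\le\sqrt T$ stationary pieces takes $\tilde\Theta(T/S)$ iterations.

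## 1 INTRODUCTION

Interactive imitation learning alternates between running a policy, asking an expert to label the visited states, and retraining. Its cost is measured in labeled trajectories and in iterations of this loop. Forward training (Ross and Bagnell, 2010) learns one policy per time step and takes $T$ iterations. DAgger (Ross et al., 2011) learns a single stationary policy, and takes $\tilde O(T)$ iterations to make the excess loss over an episode $O(1)$. This suggests that stationarity is free, and that about $T$ iterations are needed either way.

Faster rates are known under further assumptions. Cheng et al. (2019) obtain excess loss $O(1/N^2)$ after $N$ iterations if an exact predictive model of the gradients can be learned. Yan et al. (2021) obtain fast statistical rates when the policy class nearly contains the expert. Li and Zhang (2022) reduce the number of iterations for finite classes, and prove that proper learners can have linear regret there. The minimax analyses of Rajaraman et al. (2020) and Foster et al. (2024) count samples when the expert is realizable. To our knowledge, no earlier result decides whether DAgger's bounds for strongly convex losses can be improved under arbitrary dynamics.

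We settle this for smooth, strongly convex losses. With the constants of the loss fixed and the dimension unrestricted, the cost of returning a policy with excess loss $O(1/T)$, with probability $9/10$, is as follows.

| Returned policy | Iterations | Trajectories |
|---|---|---|
| Stationary, deterministic | $\tilde\Theta(T)$ | $\tilde\Theta(T^2)$ |
| Stationary, stochastic | $\tilde\Theta(T)$ | $\tilde\Theta(T^2)$ |
| Non-stationary | $\Theta(\sqrt T)$ | $\tilde\Theta(T)$ |

The benchmark is the same in every row, and in each row one algorithm attains both entries. Our algorithm for the last row fixes about $\sqrt T$ steps of the policy per iteration. Occasionally it fits a single step separately, and the loss saved there pays for the regret of the other steps.

Using a few well-informed steps to cancel regret is an idea of Bhaskara et al. (2021), who obtain logarithmic regret in online linear optimization from $O(\sqrt T)$ hints. Their learner also receives feedback after each of its $T$ steps. Ours receives feedback only $O(\sqrt T)$ times, and any change to its policy invalidates what it has seen of the later steps.

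Section 2 gives the setting and the guarantee for DAgger. Section 3 presents the algorithm, Section 4 analyzes it, and Section 5 proves the lower bounds.

## 2 PRELIMINARIES

We consider a Markov decision process with horizon $T$, unknown dynamics and an expert $\pi^*$. The policy class is parameterized by $\Pi=\{w\in\mathbb R^d:\|w\|\le R\}$, and each $w$ names a deterministic map from states to actions. The surrogate loss of $w$ in state $s$ is $\ell(s,w)$.

We assume that each $\ell(s,\cdot)$ is $\mu$-strongly convex on $\mathbb R^d$, has an $L$-Lipschitz gradient, takes values in $[0,\ell_{\max}]$ on $\Pi$, and satisfies $\|\nabla\ell(s,0)\|\le\mu R$. The last condition makes the norm constraint inactive. It and smoothness are our additions to the assumptions of Ross et al. (2011), and both hold for ridge regression and regularized logistic regression with bounded data and large enough $R$. Let $\kappa=L/\mu$ and $G=2LR$.

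Gradients have norm at most $G$ on $\Pi$. If $f$ is an average of losses, the map $w\mapsto w-\nabla f(w)/L$ is $(1-1/\kappa)$-Lipschitz and sends $0$ to a point of norm at most $R/\kappa$. It therefore maps $\Pi$ into $\Pi$.

A *policy* is a sequence $\pi=(\nu_1,\dots,\nu_T)$ of distributions on $\Pi$. At step $t$ it acts with an independent draw $w_t\sim\nu_t$. It is *deterministic* if every $\nu_t$ is a point mass. It has *$S$ pieces* if the horizon splits into at most $S$ intervals on which $\nu_t$ is constant, and it is *stationary* if it has one piece. The mixtures returned by SMILe (Ross and Bagnell, 2010) and SEARN (Daumé III et al., 2009) are stationary. During training, $\nu_t$ may also put mass on the expert.

In one *iteration*, the learner chooses some policies, runs them, and then sees all visited states and the expert's actions in them. In the *infinite sample case* it sees their exact distributions.

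Let $d^t_\pi$ be the state distribution of $\pi$ at step $t$, and $d_\pi$ the average over $t$. Define
$$
F(\pi)=\frac1T\sum_{t=1}^T\mathbb E_{s\sim d^t_\pi,\,w\sim\nu_t}[\ell(s,w)],\qquad
\epsilon=\min_{w\in\Pi}\ \sup_{\pi}\ \mathbb E_{s\sim d_\pi}[\ell(s,w)],
$$
where the supremum includes policies that call the expert. Let $w^\circ$ attain the minimum. The *excess loss* of $\pi$ is $F(\pi)-\epsilon$.

The benchmark $\epsilon_N$ of Ross et al. is the loss of the best $w$ in hindsight on the state distributions met in training. Since $\epsilon_N\le\epsilon$, our lower bounds also hold against $\epsilon_N$. Unless they are displayed, we treat $\mu,L,R,\ell_{\max}$ as constants.

### 2.1 Dataset Aggregation with Validation

The theorems of Ross et al. say that some iterate of DAgger is good. We need the cost of returning one, which follows from validating at several accuracies, a device due to Levin (1985).

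**Theorem 2.1.** *With $\tilde O(T)$ iterations and $\tilde O(T^2)$ trajectories, one can return a stationary deterministic policy whose excess loss is $O(1/T)$ with probability at least $1-\delta$.*

*Proof.* Run parameter-free DAgger for $N$ iterations of $m$ trajectories each. Let $X$ be the value of $F$ at a uniformly random iterate, and $\bar X$ its mean. The proof of Theorem 4.2 of Ross et al. (2011) shows that, with probability $1-\delta$,
$$\bar X\le\hat\epsilon_N+O\Big(\tfrac{\log N}{N}+\sqrt{\tfrac{\log(1/\delta)}{mN}}\Big),$$
where $\hat\epsilon_N$ is the minimum training loss. Azuma's inequality at $w^\circ$ lets us replace $\hat\epsilon_N$ by $\epsilon$. So $N,m=\tilde O(T)$ give $\bar X\le\epsilon+O(1/T)$.

Let $\gamma=1/T$ and $Y=\max(0,\bar X+\gamma-X)$, so that $\mathbb EY\ge\gamma$. Let $\Delta_j=2^{j-1}\gamma$, and take $J=O(\log T)$ with $\Delta_J>\ell_{\max}+\gamma$. Since
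$$Y\le\gamma/2+\sum_{j=0}^{J-1}\Delta_j\,I(Y\ge\Delta_j),$$
some $j<J$ has $\Pr(Y\ge\Delta_j)\ge\gamma/(2J\Delta_j)$.

In one more iteration, for every $j<J$, draw $\lceil2J\Delta_j\log(1/\delta)/\gamma\rceil$ random iterates and estimate each one's loss to within $\Delta_j/2$. By Hoeffding's inequality, $\tilde O(1/\gamma^2)$ trajectories make all these estimates correct with probability $1-\delta$. With probability $1-\delta$, some iterate drawn at some scale $j$ has $Y\ge\Delta_j$. Its upper confidence bound is at most $X+\Delta_j\le\bar X+\gamma$. Return the iterate with the smallest upper confidence bound, and rescale $\delta$. ∎

## 3 FORWARD SWEEPS

Our algorithm, Sweep, keeps a prefix $w_1,\dots,w_t$ of the final policy, a current parameter $v$ and a threshold $h$. Each iteration runs the prefix followed by $v$, and measures the gradient of the loss at each step in a window after $t$.

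If no squared gradient exceeds $h$, the algorithm *advances*: it keeps $v$ for the whole window and halves $h$. Otherwise it *corrects*: it keeps $v$ up to the step with the largest gradient, improves that step alone, and doubles $h$. It discards the rest of the window, because the correction may change the states there.

In both cases $v$ is then updated by online gradient descent on the newly fixed steps. The threshold acts as a reserve of saved loss, which corrections replenish and advances spend.

> **Algorithm 3.1: Sweep.**
>
> **Input:** $v\in\Pi$, offset $c\ge24\kappa$, sample size $m$. Set $t\leftarrow0$ and $h\leftarrow G^2$.
>
> **While** $t<T$:
>
> 1. Let $b=\lfloor\sqrt{(c+t)/(24\kappa)}\rfloor$ and $W=\{t+1,\dots,\min(t+b,T)\}$.
> 2. Sample two batches of $m$ trajectories with the policy $(w_1,\dots,w_t,v,\dots,v)$. For $\tau\in W$, let $\hat g_\tau$ and $\tilde g_\tau$ be the averages of $\nabla\ell(s_\tau,v)$ over the first and second batch.
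> 3. Let $\tau^*\in W$ maximize $\|\hat g_\tau\|$.
> 4. **If** $\|\hat g_{\tau^*}\|^2\le h$ (*advance*): set $t'=\max W$, $w_\tau=v$ for $\tau\in W$, and $h\leftarrow h/2$.
> 5. **Else** (*correct*): set $t'=\tau^*$, $w_\tau=v$ for $t<\tau<t'$, $w_{t'}=v-\hat g_{t'}/L$, and $h\leftarrow2h$.
> 6. Set $v\leftarrow\mathrm{Proj}_\Pi\big(v-\frac{2}{\mu(c+t')}\sum_{\tau=t+1}^{t'}\tilde g_\tau\big)$ and $t\leftarrow t'$.
>
> **Return** $\pi=(w_1,\dots,w_T)$ and $v$.

In the infinite sample case, both averages are exact expectations. The returned policy then competes with the best stationary policy on its own states.

**Theorem 3.1.** *In the infinite sample case, Sweep with $v=0$ and $c=24\kappa$ stops within $40\sqrt{\kappa T}+2$ iterations, and*
$$F(\pi)\le\min_{w\in\Pi}\mathbb E_{s\sim d_\pi}[\ell(s,w)]+\frac{7LR^2}{T}\le\epsilon+\frac{7LR^2}{T}.$$

This transfers to task costs as usual. Suppose $\ell$ bounds the 0-1 loss and one wrong action raises the expert's cost-to-go by at most $u$. Then Theorem 2.2 of Ross et al. (2011) bounds the extra cost of $\pi$ over the expert by $uTF(\pi)\le uT\epsilon+O(u)$.

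Longer windows give fewer pieces, at the price of repeating the sweep.

**Theorem 3.2.** *In the infinite sample case, for every integer $1\le S\le\sqrt T$, repeated sweeps return a deterministic policy with $3S$ pieces and excess loss at most $LR^2/T$, in $O(\kappa\,(T/S)\log(2\kappa T))$ iterations.*

**Finite Sample Results.** About $\sqrt T$ trajectories per iteration suffice, and no validation is needed.

**Theorem 3.3.** *Let $T\ge\kappa$ and $\delta\le1/2$. Run Sweep with $v=0$, $c=24\kappa$ and $m=\lceil\sqrt{\kappa T}\log(T/\delta)\rceil$. It uses at most $40\sqrt{\kappa T}+2$ iterations and $O(\kappa T\log(T/\delta))$ trajectories. With probability at least $1-\delta$, its excess loss is $O(LR^2/T)$.*

## 4 THEORETICAL ANALYSIS

### 4.1 Number of Iterations

A correction may fix only one step. The threshold keeps this from happening too often.

**Lemma 4.1.** *A sweep makes at most $20\sqrt{\kappa T}+1$ advances, and no more corrections than advances.*

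*Proof.* We always have $h=2^jG^2$, where $j$ is the number of corrections minus the number of advances. A correction requires $h<\|\hat g_{\tau^*}\|^2\le G^2$, so $j$ never becomes positive.

Consider an advance before the last iteration, and let $x=c+t\ge24\kappa$. It increases $x$ by $b$, where $\frac12\sqrt{x/(24\kappa)}\le b\le x/24$. Hence
$$\sqrt{x+b}-\sqrt x\ge\frac{b}{2.03\sqrt x}\ge\frac1{20\sqrt\kappa}.$$
Over the sweep, $\sqrt x$ increases by at most $\sqrt T$. ∎

### 4.2 Loss of a Sweep

Let $\pi$ be the returned policy, and let $f_\tau(w)=\mathbb E_{s\sim d^\tau_\pi}[\ell(s,w)]$. In the iteration that fixes step $\tau$, the sampled policy agrees with $\pi$ on all steps before $\tau$. So the states sampled at step $\tau$ in that iteration have distribution $d^\tau_\pi$.

Suppose the sweep has $N$ iterations, and iteration $i$ starts from $v_i$ and fixes $n_i$ steps. Let $\Gamma_i$ and $\tilde\Gamma_i$ be the sums of $\nabla f_\tau(v_i)$ and of $\tilde g_\tau$ over those steps. Define
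$$Z(w)=\sum_{i=1}^N\Big(\langle\Gamma_i-\tilde\Gamma_i,v_i-w\rangle-\frac{\mu n_i}{4}\|v_i-w\|^2\Big).$$

**Lemma 4.2.** *Suppose every $\hat g_\tau$ and $\tilde g_\tau$ is within $\xi$ of the gradient it estimates. Then for all $w\in\Pi$,*
$$
\sum_{\tau=1}^T\big[f_\tau(w_\tau)-f_\tau(w)\big]\le\frac{\mu c}4\|v_1-w\|^2-\frac{\mu(c+T)}4\|v_{N+1}-w\|^2+\frac{G^2}{6L}+\frac{4N\xi^2}{3L}+Z(w).
$$

*Proof.* Fix an iteration and drop its index. Primes denote values at its end. Let $A=\|\hat g_{\tau^*}\|$, let $\Phi=\frac{\mu(c+t)}4\|v-w\|^2$, and let $z$ be this iteration's term in $Z(w)$. Strong convexity gives
$$\sum_{\tau=t+1}^{t'}[f_\tau(v)-f_\tau(w)]\le\langle\Gamma,v-w\rangle-\frac{\mu n}2\|v-w\|^2.$$
Projection does not increase the distance to $w$, so, as in Hazan et al. (2007),
$$\langle\tilde\Gamma,v-w\rangle\le\frac{\mu(c+t')}4\big(\|v-w\|^2-\|v'-w\|^2\big)+\frac{\|\tilde\Gamma\|^2}{\mu(c+t')}.$$
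We have $\|\tilde\Gamma\|\le b(A+2\xi)$ and $b^2\le(c+t)/(24\kappa)$. So the last term is at most $(A+2\xi)^2/(24L)\le A^2/(12L)+\xi^2/(3L)$. Since $t'=t+n$, we obtain
$$\sum_{\tau=t+1}^{t'}[f_\tau(v)-f_\tau(w)]\le\Phi-\Phi'+z+\frac{A^2}{12L}+\frac{\xi^2}{3L}.\tag{1}$$

In an advance, $w_\tau=v$ at every fixed step, and $A^2/(12L)\le h/(12L)=(h-h')/(6L)$.

In a correction, smoothness gives
$$f_{t'}(w_{t'})-f_{t'}(v)\le-\frac{\langle\nabla f_{t'}(v),\hat g_{t'}\rangle}L+\frac{A^2}{2L}\le-\frac{A^2}{2L}+\frac{\xi A}L\le-\frac{A^2}{4L}+\frac{\xi^2}L.$$
When we add this to (1), the terms in $A$ total $-A^2/(6L)\le-h/(6L)=(h-h')/(6L)$.

In both cases,
$$\sum_{\tau=t+1}^{t'}[f_\tau(w_\tau)-f_\tau(w)]\le\Phi-\Phi'+\frac{h-h'}{6L}+\frac{4\xi^2}{3L}+z.$$
Sum over the iterations, using that $h$ starts at $G^2$ and stays positive. ∎

*Proof of Theorem 3.1.* Lemma 4.1 bounds the iterations. In Lemma 4.2, $\xi=0$ and $Z(w)\le0$. For every $w\in\Pi$, the right side is thus at most $6LR^2+\frac23LR^2$. Divide by $T$. ∎

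*Proof of Theorem 3.2.* Take $c=24\kappa\lceil T/S\rceil^2$. Then $b\ge T/S$, so a sweep makes at most $S$ advances and $S$ corrections. An advance adds one piece, and a correction at most two.

Let $q=\lceil(1+c/T)\log c\rceil$. Run $q+1$ sweeps, the first from $v=0$ and each later one from the $v$ returned by its predecessor. This takes at most $2S(q+1)=O(\kappa(T/S)\log(2\kappa T))$ iterations. Each sweep reveals the value of $F$ at its own policy, and we return the best.

Let $\pi_j$ be the policy of sweep $j$, and let $D_j=\|v-w^\circ\|^2$ at its start. Lemma 4.2 gives
$$T\,(F(\pi_j)-\epsilon)\le\tfrac\mu4\big(cD_j-(c+T)D_{j+1}\big)+\tfrac23LR^2.$$
If $cD_j\le(c+T)D_{j+1}$ for some $j\le q$, we are done. Otherwise $D_{q+1}\le(c/(c+T))^qR^2\le R^2/c$, and the right side for $j=q+1$ is at most $\frac\mu4R^2+\frac23LR^2\le LR^2$. ∎

**Finite Sample Case:** The first batch decides which steps are fixed, so the second gives an unbiased gradient for those steps. The negative terms in $Z$ absorb its noise.

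*Proof of Theorem 3.3.* Consider an average of $m$ independent vectors of norm at most $G$. Its expected distance from its mean is at most $G/\sqrt m$. By McDiarmid's inequality, the distance exceeds $G(1+\sqrt{2\log(1/\delta')})/\sqrt m$ with probability at most $\delta'$. There are at most $T$ iterations, each with at most $2T$ estimates. So with probability $1-\delta/2$, Lemma 4.2 applies with $\xi^2=O(G^2\log(T/\delta)/m)$, and then $N\xi^2/L=O(LR^2)$.

Let $B=\sqrt{1+T/(24\kappa)}$, which bounds every $n_i$, and let $\eta=\mu m/(2BG^2)$. Condition on everything before the second batch of iteration $i$. Then $X_i=\langle\Gamma_i-\tilde\Gamma_i,v_i-w^\circ\rangle$ is an average of $m$ independent centered variables, each with range at most $2n_iG\|v_i-w^\circ\|$. By Hoeffding's lemma,
$$\log\mathbb E\,e^{\eta X_i}\le\frac{\eta^2n_i^2G^2}{2m}\|v_i-w^\circ\|^2\le\eta\,\frac{\mu n_i}4\|v_i-w^\circ\|^2.$$
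Hence $\mathbb E\,e^{\eta Z(w^\circ)}\le1$, and with probability $1-\delta/2$,
$$Z(w^\circ)\le\frac{\log(2/\delta)}{\eta}=\frac{8\kappa BLR^2\log(2/\delta)}m=O(LR^2).$$
The last step uses $\kappa B=O(\sqrt{\kappa T})$ for $T\ge\kappa$. Now apply Lemma 4.2 at $w^\circ$, and use $\sum_\tau f_\tau(w^\circ)\le T\epsilon$. ∎

## 5 LOWER BOUNDS

Our hard problems use a linear controller with a scalar action and the ridge loss, as in the steering experiment of Ross et al. (2011). A state contains features $x$ with $\|x\|\le1$ and the expert's action $y\in[-1,1]$. The parameter $w$ plays $a=\langle w,x\rangle$, and
$$\ell(s,w)=(\langle w,x\rangle-y)^2+\lambda\|w\|^2.$$
The assumptions of Section 2 hold with $R=1/\lambda$, $\mu=2\lambda$, $L=2(1+\lambda)$ and $\kappa=1+1/\lambda$. The dynamics depend on $w$ only through the action.

### 5.1 Iterations

The first problem is a ladder. An agent that does well on one level is promoted to the next, whose features it has never seen. A non-stationary policy can save a constant amount of loss at every promotion. A stationary policy cannot, because it pays the regularizer for that ability at all $T$ steps.

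Let $P$ bound the number of distinct parameters executed in one iteration. With $m$ trajectories we can take $P=mT$. For DAgger, $P=1$ even in the infinite sample case.

**Theorem 5.1.** *Let $\lambda\in(0,1]$, $\delta\in(0,1)$ and $N,S,P\ge1$, and suppose*
$$\min\{S,\,N/\kappa\}\,(N+\kappa)\le T/4.$$
*Let $d\ge N+800(N+\kappa)^2\log(61NP/\delta)$. For every learner that uses $N$ iterations and returns a policy with $S$ pieces, there is a problem on which, with probability at least $1-\delta$, its excess loss is at least*
$$\frac1{8\lambda(N+\kappa)}.$$

*Proof.* Let $K=N+1$, $\Delta=\frac1{4(1+\lambda K)}=\frac1{4\lambda(N+\kappa)}$ and $\theta=\Delta/5$. Draw orthonormal vectors $e_1,\dots,e_K$ uniformly at random. It suffices to prove the claim on average over this draw.

An episode starts on level 1. On level $k$ the features are $e_k$, and $y$ is a fresh fair bit in $\{0,1\}$ at each step. The agent is promoted to level $k+1$ if $k<K$ and $a(1-a)>\theta$. Otherwise it stays. Promotion requires $a>\theta$, and the expert's actions never cause it.

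The expected loss of a step is $\frac12-a(1-a)+\lambda\|w\|^2$. The parameter $2\Delta\sum_ke_k$ lies in $\Pi$ and has expected loss $\frac12-\Delta$ on every level. Hence $\epsilon\le\frac12-\Delta$.

*Each iteration reveals one level.* This is the hidden direction argument from parallel convex optimization (Nemirovski, 1994; Woodworth and Srebro, 2016). Consider a modified experiment in which, during iteration $i$, nobody is promoted from level $i$. The parameters executed in iteration $i$ can be drawn before it starts, and depend only on $e_1,\dots,e_{i-1}$ and independent randomness. Given these, $e_i$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. By the spherical cap bound (Ball, 1997), each such parameter has $\langle w,e_i\rangle>\theta$ with probability at most
$$\eta=\exp\Big(-\frac{(d-N)\theta^2}{2R^2}\Big)\le\frac\delta{61NP}.$$
So the real and modified experiments coincide except with probability $NP\eta$.

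In the modified experiment, the returned policy $\pi$ depends only on $e_1,\dots,e_N$ and independent randomness. Thus $q=\sum_t\nu_t\{w:\langle w,e_K\rangle>\theta\}$ has mean at most $T\eta$, and $\Pr(q>T\theta)\le\eta/\theta\le60N\eta$. So in the real experiment, $q\le T\theta$ with probability at least $1-\delta$. Fix such an outcome.

*Promotions save little.* Let $I_t$ indicate that the condition for promotion holds at step $t$ under $\pi$. If $I_t=0$, then $a_t(1-a_t)\le\theta$, unless the level is $K$ and $\langle w_t,e_K\rangle>\theta$. In that case $a_t(1-a_t)\le\frac14$. Therefore
$$T\big(\tfrac12-F(\pi)\big)\le T\theta+\frac q4+Y\le\frac{T\Delta}4+Y,\qquad Y=\sum_{t=1}^T\mathbb E\big[I_ta_t(1-a_t)-\lambda\|w_t\|^2\big].\tag{2}$$

We bound $Y$ in two ways. First, $\|w_t\|^2\ge a_t^2$, so a promotion contributes at most $\max_a\{a-(1+\lambda)a^2\}=1/(4\lambda\kappa)$. There are at most $N$ promotions, so $Y\le N/(4\lambda\kappa)$.

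Second, consider a piece of length $n$ with distribution $\nu$. For $k<K$, let $n_k$ be its expected number of steps on level $k$, and let $p_k$ be the probability that $w\sim\nu$ causes promotion from level $k$. Let $V_k=\mathbb E_\nu\langle w,e_k\rangle^2$ and $V=\mathbb E_\nu\|w\|^2\ge\sum_kV_k$. The draw $w_t$ is independent of the current level, and each level is left at most once, so $n_kp_k\le1$. By $a(1-a)\le a$ and two uses of Cauchy–Schwarz, the piece contributes at most
$$\sum_kn_k\sqrt{p_kV_k}-\lambda nV\le\sum_k\sqrt{n_kV_k}-\lambda nV\le\sqrt{nV}-\lambda nV\le\frac1{4\lambda}.$$

Together, $Y\le\min\{S,N/\kappa\}/(4\lambda)\le T\Delta/4$. By (2), $F(\pi)\ge\frac12-\frac\Delta2\ge\epsilon+\frac\Delta2$. ∎

For fixed $\lambda$, excess loss $O(1/T)$ therefore requires $\Omega(\max\{T/S,\sqrt T\})$ iterations. This matches DAgger at $S=1$ and Theorem 3.2 for $S\le\sqrt T$, up to logarithms. For unrestricted $S$ and large $T$ it requires $N\ge\frac12\sqrt{\kappa T}-\kappa$, which matches Theorem 3.1 up to an absolute constant.

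### 5.2 Trajectories

We now take $\lambda=1$, and allow the learner to retrain after every trajectory. The next problem makes it expensive to tell whether a policy is slightly better or slightly worse than the benchmark.

The problem is given by a map $\phi$ from $\mathbb R^d$ to the unit ball, and a vector $z$ of norm $\rho\le1/16$. Let $T\ge2d$ and $n=\lfloor T/(2d)\rfloor$. The first $nd$ steps show each coordinate vector $n$ times, with $y=0$. The state records $\hat w$, where $\hat w_j$ is the average action taken on coordinate vector $j$.

The features then become $x=\phi(\hat w)$, and a label is drawn once. With $\zeta=\langle z,x\rangle$,
$$\Pr(y=1)=\tfrac38+\tfrac\zeta4,\qquad\Pr(y=-1)=\tfrac18+\tfrac\zeta4,\qquad\Pr(y=0)=\tfrac12-\tfrac\zeta2.\tag{3}$$
The pair $(x,y)$ stays fixed for the remaining fraction $\omega\in[\frac12,1]$ of the episode. Thus $z$ affects a trajectory only through one draw from (3).

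**Lemma 5.1.** *Let $\pi$ be stationary with distribution $\nu$, and let $\bar w=\mathbb E_\nu w$ and $V=\mathbb E_\nu\|w\|^2$. Then*
$$F(\pi)-\epsilon\ge\frac\omega2\,\mathbb E\langle z-\bar w,\phi(\hat w)\rangle+V-2\rho^2.$$

*Proof.* By (3), $\mathbb Ey=\frac14$ and $\mathbb Ey^2=\frac12+\frac\zeta2$. Given $x$, the expected loss of $w$ in the second phase is therefore
$$\tfrac12+\tfrac12\langle z-w,x\rangle+\langle w,x\rangle^2+\|w\|^2.$$
In the first phase it is $\langle w,x\rangle^2+\|w\|^2$. Taking $w=z$ gives $\epsilon\le\frac\omega2+2\rho^2$. For $F(\pi)$, drop the terms $\langle w,x\rangle^2$, and use that the second-phase parameters are independent of $(x,y)$. ∎

**Theorem 5.2.** *Let $d=1$, $T\ge2$ and $0<\gamma\le1/144$. Suppose a learner uses $M$ trajectories and, on every problem, has excess loss at most $\gamma$ with probability at least $1-\delta$. Then*
$$M\ge\frac{\log(1/(4\delta))}{24\gamma}.$$
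*If it returns a stationary deterministic policy, then*
$$M\ge\frac{\log(1/(4\delta))}{486\gamma^2}.$$

*Proof.* In each case the learner must distinguish two problems whose KL divergence per trajectory is at most $6\rho^2$. The chain rule and the Bretagnolle–Huber inequality then give $2\delta\ge\frac12e^{-6M\rho^2}$.

The first claim is the usual bound for estimating a mean. Let $x=1$ throughout, and draw $y\in\{-1,1\}$ once per episode with mean $\sigma\rho$, where $\sigma=\pm1$ and $\rho=2\sqrt\gamma$. The expected loss of $w$ is $\epsilon+2(w-\sigma\rho/2)^2$. By Jensen's inequality, the excess loss is at least $\rho^2/2>\gamma$ unless the policy's average parameter has sign $\sigma$. The KL divergence is at most the $\chi^2$ divergence, which is $4\rho^2/(1-\rho^2)\le6\rho^2$.

For the second claim, let $\phi(w)=-1$ for $w\ge0$ and $\phi(w)=1$ otherwise. Let $z=\pm\rho$ with $\rho=9\gamma$. A stationary deterministic policy $w$ has $\hat w=w$ and $w\phi(w)\le0$. If $z\phi(w)=\rho$, Lemma 5.1 gives excess loss at least $\rho/4-2\rho^2\ge\rho/8>\gamma$. So a successful learner identifies $z$ as $-\rho\phi(w)$. The $\chi^2$ divergence between the two versions of (3) is at most
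$$\frac{(\rho/2)^2}{23/64}+\frac{(\rho/2)^2}{7/64}+\frac{\rho^2}{15/32}\le6\rho^2.\qquad∎$$

At $\gamma=O(1/T)$, the second bound is $\Omega(T^2\log(1/\delta))$, the count in Theorem 3.3 of Ross et al. (2011). They suggest that strong convexity may reduce this to $O(T\log(T/\delta))$. Our bound does not exclude that a good iterate exists by then. It shows that no procedure can reliably return one.

A stochastic policy can escape this example by making $\mathbb E\phi(\hat w)$ vanish. To prevent that, we make the zeros of $\phi$ hard to find. Fixed-point problems have been embedded in decision-dependent learning before, to show that equilibria are hard to compute (Li and Zhang, 2022; Anagnostides et al., 2026). We use the following randomized version of a bound of Hirsch et al. (1989).

**Theorem 5.3** (Babichenko, 2016). *There are constants $\Lambda,c_0>0$ and $\alpha\in(0,1)$ such that the following holds for all large $d$. Suppose a randomized algorithm evaluates an unknown map $\psi:[0,1]^d\to[0,1]^d$ at no more than $2^{c_0d}$ points and outputs $p\in[0,1]^d$. Then for some $\psi$ that is $\Lambda$-Lipschitz in $\|\cdot\|_\infty$, the probability that $\|\psi(p)-p\|_\infty\le\alpha$ is at most $1/2$.*

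**Theorem 5.4.** *Let $\gamma=C\log^4(T)/T$, where $C$ is a large enough constant, and let $T$ be large. Suppose a learner returns a stationary, possibly stochastic, policy whose excess loss is at most $\gamma$ with probability at least $9/10$ on every problem of dimension $O(\log T)$. Then it uses $\Omega(T^2/\log^{10}T)$ trajectories.*

*Proof.* Set
$$d=\Big\lceil\frac{2\log_2T}{c_0}\Big\rceil,\qquad\rho=\frac{32d\gamma}\alpha,\qquad r=\frac{\rho\alpha}{2d^{3/2}}.$$
Suppose the learner uses $M\le(50\rho)^{-2}=\Theta(T^2/\log^{10}T)$ trajectories. For large $T$ we have $\rho\le1/16$ and $M\le T^2\le2^{c_0d}$.

Write $[p]$ for the projection of $p\in\mathbb R^d$ onto $[0,1]^d$. Given a $\Lambda$-Lipschitz $\psi$, let $D(p)$ be $\psi([p])-p$ with each coordinate clipped to $[-1,1]$. Let $\phi(w)=D(w/r)/\sqrt d$. We use three properties.

1. $\phi$ is $(\Lambda+1)/r$-Lipschitz in the Euclidean norm, since $D$ is $(\Lambda+1)$-Lipschitz in $\|\cdot\|_\infty$.
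2. $\langle w,\phi(w)\rangle\le r\sqrt d$. Indeed, $p_jD_j(p)$ is at most $1$ when $p_j\in[0,1]$, and at most $0$ otherwise.
3. If $\|D(p)\|_\infty\le\alpha$, then $\|\psi([p])-[p]\|_\infty\le\alpha$. Indeed, no clipping occurred, and projection moves no coordinate of $p$ away from $\psi([p])$.

*The learner cannot find a zero of $\phi$.* When $z=0$, a trajectory can be simulated with one evaluation of $\psi$. Let $\bar w$ be the mean of the returned distribution, and apply Theorem 5.3 to the output $[\bar w/r]$. By property 3, there is a $\psi$ for which $\|D(\bar w/r)\|_\infty>\alpha$ with probability at least $1/2$ when $z=0$. Fix this $\psi$.

*The learner cannot detect $z$.* For any vector $g$ and uniform $\sigma\in\{-1,1\}^d$, we have $\langle\sigma,g\rangle\ge\|g\|_\infty$ with probability at least $1/4$. This is because the largest coordinate gets the right sign with probability $1/2$, and the other terms have an independent symmetric sum. Hence, for some fixed $\sigma$, the event
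$$E=\{\langle\sigma,D(\bar w/r)\rangle\ge\alpha\}$$
has probability at least $1/8$ when $z=0$.

Now let $z=\rho\sigma/\sqrt d$. The $\chi^2$ divergence of (3) from its version with $z=0$ is $\frac76\zeta^2\le\frac76\rho^2$. By the chain rule and Pinsker's inequality, the two training transcripts are within total variation $\rho\sqrt M\le1/50$. So $E$ has probability more than $1/10$ under this $z$.

*The policy fails on $E$.* On $E$ we have $\langle z,\phi(\bar w)\rangle\ge\rho\alpha/d$. Each $\hat w_j$ averages $n$ independent draws of coordinate $j$ from $\nu$, so $\mathbb E\|\hat w-\bar w\|\le\sqrt{V/n}$. By properties 1 and 2,
$$\mathbb E\langle z,\phi(\hat w)\rangle\ge\frac{\rho\alpha}d-\frac{\rho(\Lambda+1)}r\sqrt{V/n},\qquad\mathbb E\langle\bar w,\phi(\hat w)\rangle\le r\sqrt d+\sqrt{V/n}.$$
Let $Q=1+\rho(\Lambda+1)/r=O(d^{3/2})$. Since $r\sqrt d=\rho\alpha/(2d)$, Lemma 5.1 gives
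$$F(\pi)-\epsilon\ge\frac{\rho\alpha}{8d}-\frac Q2\sqrt{V/n}+V-2\rho^2\ge4\gamma-\frac{Q^2}{16n}-2\rho^2.$$
Here $Q^2/(16n)=O(d^4/T)$, which is at most $\gamma$ for large $C$. Also $2\rho^2\le\gamma$ for large $T$. So the excess loss is at least $2\gamma$ with probability more than $1/10$, a contradiction. ∎

These two quadratic bounds concern guarantees that hold with high probability over training. They do not apply to guarantees in expectation. Nor do they apply to a policy that draws one iterate at the start of an episode and remembers it, since that policy is not stationary.

## 6 FUTURE WORK

For smooth, strongly convex losses, requiring a stationary policy squares both the iterations and the trajectories needed for DAgger's guarantee, up to logarithms. We determined the number of iterations for every number of pieces, but the number of trajectories only at the two extremes. The intermediate trade-off is open.

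Our lower bounds concern policies that choose their parameters independently of the trajectory so far, and the ladder needs dimension of order $N^2$ up to a logarithm. It would be useful to know what changes for policies that adapt within an episode, and in moderate dimension. Finally, Sweep uses $\mu$ and $L$ and has not been tested empirically. A version that adapts to these constants would be the natural one to try.
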